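# Convergence of the Iterates of Asynchronous Parallel Pattern Search with Sufficient Decrease

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kolda proved that manager-worker asynchronous parallel pattern search (APPS) has a stationary accumulation point, and left its local convergence open. We study the whole sequence of iterates for unconstrained and bound constrained problems. We assume a locally Lipschitz gradient, a bounded level set, bounded delays, and a quadratic sufficient decrease condition. If the search directions come from a finite set (the coordinate directions when there are bounds) and an accumulation point satisfies the strong second-order sufficient condition, then the iterates converge to it with error $O(\exp(-ck^{1/(r+1)}))$. Here $r$ is the number of partial derivatives that vanish at that point. The exponent $1/(r+1)$ is exact, already for convex quadratics. If an accumulation point has Łojasiewicz exponent $\theta\in[\frac12,1)$ and the speeds of the directions differ by a factor of at most $R$, then the iterates converge when $R\theta<1$ and can fail to converge whenever $R\theta\ge1$. Finally, we add one instruction to APPS that removes this threshold. When every KKT point in the level set has a Łojasiewicz exponent, the modified method converges under any bounded delay, and it converges R-linearly if the limit has exponent $\frac12$.

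**Keywords:** asynchronous parallel optimization, pattern search, direct search, local convergence, Łojasiewicz inequality.

## 1. Introduction

Asynchronous parallel pattern search (APPS) minimizes a function without derivatives and acts on each function value as soon as it arrives. Hough, Kolda, and Torczon [10] introduced the method, and Kolda and Torczon [15] analyzed it. We consider Kolda's later manager-worker version [13]. Its main theorems say that a measure of stationarity has limit inferior zero along the iterates. Griffin, Kolda, and Lewis [8] extended this subsequential theory to linear constraints, and a related asynchronous scheme is used in mesh adaptive direct search [17]. These results do not say whether the iterates converge, or how fast. Local convergence is listed as an open topic in [13, §6].

More is known for synchronous methods. Dolan, Lewis, and Torczon [6] proved R-linear convergence of the unsuccessful iterates of pattern search near a nondegenerate minimizer. Dodangeh and Vicente [5] proved a linear rate for direct search on strongly convex functions. See [14, 7] for surveys. The Łojasiewicz inequality gives convergence of the iterates for gradient-related and proximal methods [1, 2] and for finite-difference methods [12], whatever its exponent. We know of no published counterpart of these results for APPS.

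We show that the answers for APPS are different. Throughout, the gradient is locally Lipschitz, the level set is bounded, the delays are bounded, and the forcing function is $\alpha\Delta^2$. A step that would cross a bound is shortened to reach it. Both algorithmic choices are among the options in [13]. Our results are as follows.

1. **The exact local rate.** Suppose the directions come from a finite set, and are the coordinate directions if there are bounds. Suppose an accumulation point $x_*$ satisfies the strong second-order sufficient condition, and let $r$ partial derivatives vanish there ($r=n$ without constraints). Then $\|x_k-x_*\|=O(\exp(-ck^{1/(r+1)}))$ (Theorem 5.7). A matching lower bound holds for a convex quadratic, even when the directions run at nearly equal speeds (Theorem 4.2).

2. **The exact threshold for convergence.** Suppose an accumulation point has Łojasiewicz exponent $\theta\in[\frac12,1)$, and the speeds of the directions differ by a factor of at most $R$. If $R\theta<1$, the iterates have finite length and converge to a KKT point (Theorem 5.8). For every pair with $R\theta\ge1$ there is a counterexample (Theorem 4.3).

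3. **A modification without these defects.** Suppose every KKT point in the level set has a Łojasiewicz exponent, as it does for analytic or semialgebraic objectives. With one extra instruction, APPS converges under any bounded delay, at the rates known for the proximal method (Theorem 5.9). The instruction needs no waiting and no extra evaluations.

The first two results concern the algorithm of [13] as it stands. They come from one observation. After each success all step lengths are reset, and the directions then race to shorten their steps enough to succeed. A fast direction can win this race although it offers very little decrease.

In §2 we review APPS and state our assumptions. The modification is described in §3. The lower bounds are in §4, and the convergence theory is in §5. We close in §6 with the limits of the analysis.

The problem is
$$\min f(x)\quad\text{subject to}\quad x\in\Omega=\{x\in\mathbb R^n:\ell\le x\le u\},\tag{1.1}$$
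where $-\infty\le\ell_i<u_i\le+\infty$. The unconstrained problem is the case $\Omega=\mathbb R^n$. We write $e_i$ for the unit vectors and $N_\Omega(x)$ for the normal cone. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem and the run, but not on an iteration index or a target accuracy.

## 2. Review of APPS

Figure 2.1 restates [13, Figure 3.1] with forcing function $\alpha\Delta^2$, the step rule [13, (3.2)], and stopping tolerance zero. The best point at the start of iteration $k$ is $x_k$. The directions are $\mathcal D_k=\{d_k^{(i)}\}$, with step lengths $\Delta_k^{(i)}$. A direction $d$ is *open* if $x_k+td\in\Omega$ for some $t>0$. A trial point is a *child* of the best point from which it was generated, and that point is its *parent*.

> **Initialization.** Choose $x_0\in\Omega$, $\mathcal D_0$, $\alpha>0$, $\Delta_0>0$, and $\Delta_{\min}=2^{-\Gamma}\Delta_0$ with $\Gamma\ge0$ an integer. Give every direction the step length $\Delta_0$.
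>
> **Iteration.** For $k=0,1,\dots$
>
> STEP 1. For each open direction $d_k^{(i)}$ that has no child of $x_k$ in the evaluation queue, submit $y=x_k+td_k^{(i)}$, where $t$ is the largest number in $[0,\Delta_k^{(i)}]$ with $y\in\Omega$. Record the parent, the direction, and $\Delta(y)=\Delta_k^{(i)}$.
>
> STEP 2. Collect a nonempty set $\mathbf Y_k$ of evaluated points from the queue.
>
> STEP 3. A point $y$ with parent $\hat y$ *passes* if $f(y)<f(\hat y)-\alpha\Delta(y)^2$. If some $y\in\mathbf Y_k$ passes and has $f(y)<f(x_k)$, take any such $y$ to Step 4. Otherwise go to Step 5.
>
> STEP 4 (successful). *Accept* $y$ by setting $x_{k+1}=y$. Choose $\mathcal D_{k+1}$ and set all step lengths to $\max\{\Delta(y),\Delta_{\min}\}$. Any points may be pruned from the queue. Begin the next iteration.
>
> STEP 5 (unsuccessful). Keep the best point and the directions. For each child of $x_k$ in $\mathbf Y_k$, halve the step length of its direction.

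FIG. 2.1. *APPS with quadratic sufficient decrease*

The *tenure* of a best point $x$ is the set of iterations $k$ with $x_k=x$. Each iteration collects at least one value and submits at most $|\mathcal D_k|$ points. Under Condition 1 below, $k$ is therefore proportional to the number of evaluations.

### 2.1. Search Directions and Delays

The first two conditions are those of [13], except that the length bounds apply to all of $\mathcal D_k$.

> CONDITION 1. There are constants $p_{\max}$ and $\beta$ such that $|\mathcal D_k|\le p_{\max}$ and $1/\beta\le\|d\|\le\beta$ for all $k$ and all $d\in\mathcal D_k$. In addition, one of the following holds.
>
> (a) $\Omega=\mathbb R^n$, and there is $c_{\min}>0$ with $\max_{d\in\mathcal D_k}v^Td/\|d\|\ge c_{\min}\|v\|$ for all $v$ and $k$.
>
> (b) Every $\mathcal D_k$ contains $\pm e_1,\dots,\pm e_n$.

> CONDITION 2. There is an integer $\eta\ge1$ such that a point submitted at iteration $k$ is collected or pruned no later than iteration $k+\eta-1$.

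Let $m_k^{(i)}$ be the number of times that step length $i$ has been halved in the current tenure before iteration $k$. The next condition compares the speeds of the directions.

> CONDITION 3. There are $R\ge1$ and $b\ge0$ such that $m_k^{(i)}\le R\,m_k^{(l)}+b$ for all $k$ and all open directions $i,l$.

After $s$ unsuccessful iterations of a tenure, Condition 2 gives $\lfloor s/\eta\rfloor\le m_k^{(i)}\le s$ for each open direction. So Condition 3 always holds with $R=b=\eta$. It may hold with a much smaller $R$. For example, if the time from submitting a point to acting on its value always lies in $[T,RT]$, then it holds with this $R$ and $b=R$.

The last condition is needed only for the local rate.

> CONDITION 4. Either $\Omega=\mathbb R^n$ and $\bigcup_k\mathcal D_k$ is finite, or $\mathcal D_k=\{\pm e_1,\dots,\pm e_n\}$ for all $k$.

### 2.2. Assumptions and Known Convergence Theory

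ASSUMPTION 1. The set $\mathcal L=\{x\in\Omega:f(x)\le f(x_0)\}$ is bounded.

ASSUMPTION 2. The function $f$ has a locally Lipschitz gradient on an open set containing $\Omega$.

In [13] smoothness is assumed only on $\mathcal L$. We assume it on $\Omega$ because rejected trial points can leave $\mathcal L$. Fix a compact convex subset of $\Omega$ containing every feasible point within distance $\beta\Delta_0$ of $\mathcal L$. It contains all trial points. Let $M$ be a Lipschitz constant for $\nabla f$ on this set.

In our setting the main result of [13] reads as follows.

THEOREM 2.1 ([13, Theorems 5.7 and 5.8]). *Under Assumptions 1–2 and Conditions 1–2, at least one accumulation point of $\{x_k\}$ is a KKT point.*

We use two descriptions of $f$ near a KKT point $x_*$.

DEFINITION 2.2. Let $I=\{i:\partial_if(x_*)=0\}$. The KKT point $x_*$ is a *strong minimizer of dimension* $r=|I|$ if $f$ is twice continuously differentiable near $x_*$ and $\nabla^2f(x_*)$ is positive definite on $E=\operatorname{span}\{e_i:i\in I\}$.

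This is the strong second-order sufficient condition. It implies that $x_*$ is a strict local minimizer, and it does not require strict complementarity.

DEFINITION 2.3. The KKT point $x_*$ has *Łojasiewicz exponent* $\theta\in[\frac12,1)$ if
$$(f(x)-f(x_*))^\theta\le C\operatorname{dist}(-\nabla f(x),N_\Omega(x))$$
for all $x\in\Omega$ near $x_*$ with $f(x)>f(x_*)$.

If $f$ is analytic or semialgebraic, every KKT point has such an exponent. This is [4, Theorem 3.1] applied to the sum of $f$ and the indicator function of $\Omega$.

A strong minimizer has exponent $\frac12$. On $x_*+E$ this follows from strong convexity. At nearby feasible points outside $x_*+E$, the distance on the right is bounded away from zero.

## 3. APPS with a Decreasing Minimum Step Length

In Figure 2.1, $\Delta_{\min}$ is fixed. The race that follows each success therefore grows longer as the iterates approach a solution. To keep it short, we let $\Delta_{\min}$ decrease. *Modified APPS* starts with $\Delta_{\min}=\Delta_0$ and has the following instruction at the end of Step 5.

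> If every open direction now has step length less than $\Delta_{\min}$, and every point in the queue is a child of $x_k$, then halve $\Delta_{\min}$.

The test uses only information that the manager already stores. When the test fails, the algorithm simply continues. The clause about the queue ensures that all later best points descend from $x_k$. Below, "APPS" without qualification means Figure 2.1.

## 4. Examples of Slow Convergence and Nonconvergence

Powell [19] and Audet [3] gave well-known examples of bad behavior for coordinate descent and synchronous pattern search. In the examples here, the bad behavior is caused by unequal speeds.

We take $\alpha=\Delta_0=\Delta_{\min}=1$ and empty the queue at each success. In each tenure every direction has a *period* $\tau\in[1,R]$, where $R\le2$. Its $m$th trial point has step length $2^{1-m}$ and is collected in the $\lceil\tau m\rceil$th iteration of the tenure. Some open direction always has period 1, so $\mathbf Y_k$ is never empty. After $s$ unsuccessful iterations an open direction has been halved $\lfloor s/\tau\rfloor$ times. Hence Condition 2 holds with $\eta=2$, and Condition 3 holds with ratio $R$ and $b=R$.

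LEMMA 4.1. *Let $x$ be the best point, and let $d$ be an open direction with slope $a=-\nabla f(x)^Td\le1$. Suppose that $t\mapsto f(x+td)$ has second derivative in $[0,1]$ for feasible $t\ge0$. If $a\le0$, no trial point along $d$ passes. If $a>0$ and $x+ad\in\Omega$, the first one that passes has step length in $(a/4,a)$, and its number $N$ satisfies*
$$\log_2(1/a)+1<N<\log_2(1/a)+3.\tag{4.1}$$

*Proof.* By convexity, a passing point $x+td$ with $0<t\le\Delta$ satisfies $\Delta^2<at$. Hence $\Delta<a$. Conversely, if $\Delta\le a/2$, then $f(x+\Delta d)-f(x)\le-a\Delta+\Delta^2/2<-\Delta^2$, so the point passes. Thus $N\ge2$, $2^{1-N}<a$, and $2^{2-N}>a/2$. □

Suppose the lemma applies to every direction. Give period 1 to a direction $d$ with slope $a>0$, and period $R$ to all others. Then
$$\text{the tenure ends with a move along }d\text{ if }a\ge4(a')^R\text{ for every other positive slope }a'.\tag{4.2}$$
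Indeed, (4.1) then gives $N<R\log_2(1/a')+1<RN'$, where $N'$ is the number belonging to $a'$.

### 4.1. Slow Convergence on a Quadratic

THEOREM 4.2. *Let $n\ge1$ and $1<R\le2$. Let $f(x)=\frac18x^TAx$ on $\mathbb R^n$, where $A$ is tridiagonal with diagonal entries $2$ and off-diagonal entries $-1$. Use the coordinate directions, and give $\pm e_i$ the fixed period $\tau_i$, where $1=\tau_1<\dots<\tau_n\le R$. If the entries of $\nabla f(x_0)$ are positive and sum to at most $1$, then APPS satisfies*
$$\|x_k\|\ge c\exp\big(-Ck^{1/(n+1)}\big)\quad\text{for all }k.$$

*Proof.* Write $g=Ax/4$ for the gradient at the best point. While $0<g_i\le1$ for all $i$, Lemma 4.1 shows that each tenure ends with a step along some $-e_i$ of length $\Delta\in(g_i/4,g_i)$. Call this an *$i$-move*. It lowers $g_i$ by $\Delta/2<g_i/2$, raises each neighboring entry by $\Delta/4>g_i/16$, and changes nothing else. In particular, it does not increase $g_1+\dots+g_l$ for any $l\ge i$. So $0<g_i\le1$ holds throughout the run.

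Put $v_i=\log_2(1/g_i)$. Only an $i$-move can raise $v_i$, and it does so by less than 1. Let $N_l$ be the number in (4.1) for $-e_l$. A tenure that ends in an $i$-move has $\lceil\tau_iN_i\rceil\le\lceil\tau_lN_l\rceil$ for all $l$. By (4.1), it lasts more than $v_i$ iterations, and
$$\tau_iv_i<\tau_lv_l+6\quad\text{for all }l.\tag{4.3}$$

An *$i$-round* consists of a tenure ending in an $i$-move, together with all immediately following tenures that end in moves of index less than $i$. Its *level* is the value of $v_i$ at its start. We claim that there are $c_i>0$ and $U_i$ such that
$$\text{every $i$-round of level $v\ge U_i$ lasts at least $c_iv^i$ iterations.}\tag{4.4}$$
This has just been shown for $i=1$. Let $i\ge2$, and assume it for $i-1$. We may suppose that the round is finite. Let $x'$ be the point produced by its last move, and put $B=7+\log_2n$.

At the start of the round, (4.3) gives $g_l\le2^{6-\tau_iv/\tau_l}$ for all $l$. The sum $g_1+\dots+g_i$ does not increase during the round. Therefore
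$$v_l\ge v-B\quad\text{for }l\le i,\text{ throughout the round and at }x'.\tag{4.5}$$
For $l>i$, only the first move can raise $g_l$, and it adds less than $2^{-v}$. Together with (4.5), this gives $\tau_lv_l(x')\ge\tau_iv-2B$ for every $l\ge i$. The move made from $x'$ has some index $l\ge i$, so (4.3) yields
$$v_{i-1}(x')\ge(\tau_i/\tau_{i-1})\,v-2B-6.$$
Just after the first move of the round, however, $v_{i-1}<v+4$. The round thus contains at least $(\tau_i/\tau_{i-1}-1)v-2B-10$ moves of index $i-1$. Their $(i-1)$-rounds are disjoint and lie inside the $i$-round. By (4.5), each has level at least $v-B$. Since $\tau_i>\tau_{i-1}$, the induction hypothesis gives (4.4).

Now fix $k$, let $v=v_n(x_k)$, and suppose that $v\ge2\max\{v_n(x_0),U_n\}$. At least $v/2$ moves of index $n$ have been made since $v_n$ was last at most $v/2$. All but the first and the last belong to $n$-rounds of level greater than $v/2$ that end before iteration $k$. Hence $k\ge(v/2-2)\,c_n(v/2)^n$. In all cases, then, $v\le C(1+k^{1/(n+1)})$. Finally, $\|A/4\|\le1$ gives $\|x_k\|\ge g_n=2^{-v}$. □

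To obtain a strong minimizer of dimension $r$ with $1\le r<n$, use this example in the first $r$ variables. Constrain the others to be nonnegative, add their sum to $f$, and start them at zero. They never move, so the lower bound holds with exponent $1/(r+1)$.

### 4.2. Failure to Converge

THEOREM 4.3. *Let $\theta\in[\frac12,1)$ and $R\theta\ge1$. There is a bound constrained problem in three variables that satisfies Assumptions 1–2 and has the following properties. Every KKT point has Łojasiewicz exponent $\theta$. Some run of APPS satisfies Conditions 1–4, with $\eta=2$ and ratio $R$, and accumulates at every point of a line segment. The objective is a polynomial if $1/(1-\theta)$ is an even integer.*

*Proof.* Condition 3 weakens as $R$ grows, so we may take $R=1/\theta\in(1,2]$. Put $q=1/(1-\theta)\ge2$, so that $(q-1)R=q$. On $\Omega=[-\frac12,\frac12]\times[-1,1]^2$ define
$$f(\xi_1,\xi_2,\xi_3)=\kappa\big[(1+\xi_1)|\xi_2|^q+(1-\xi_1)|\xi_3|^q\big].$$
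Because $R>1$, we can choose $\kappa\in(0,\frac1{64}]$ so small that
$$\tfrac32\kappa q(q-1)\le1,\qquad\tfrac32\kappa q\le\tfrac18,\qquad4\big(\tfrac32\kappa q\big)^R\le2^{-q}\kappa.$$
Let $\omega=\max\{|\xi_2|,|\xi_3|\}$. The KKT points are those with $\omega=0$. Near them, $f\le2\kappa\omega^q$ and $\operatorname{dist}(-\nabla f,N_\Omega)\ge\frac12\kappa q\omega^{q-1}$. So they have exponent $(q-1)/q=\theta$.

Use the coordinate directions, and consider a best point with $|\xi_1|\le\frac38$ and $0<\xi_2,\xi_3\le\frac12$. The descent directions are at most one of $\pm e_1$, together with $-e_2$ and $-e_3$. Their slopes are
$$a_1=\kappa|\xi_2^q-\xi_3^q|,\qquad a_2=\kappa q(1+\xi_1)\xi_2^{q-1},\qquad a_3=\kappa q(1-\xi_1)\xi_3^{q-1}.$$
Each is at most $\frac32\kappa q\omega^{q-1}\le\frac18$, and Lemma 4.1 applies. By (4.2), we can choose the periods so that coordinate $i$ moves next, provided that
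$$a_i\ge2^{-q}\kappa\omega^q.\tag{4.6}$$
This holds for $i=1$ when one of $\xi_2,\xi_3$ is at least twice the other. It holds for $i\in\{2,3\}$ when $\xi_i\ge\omega/2$.

Start at $(0,\frac12,\frac14)$ and repeat four phases:

1. Decrease $\xi_1$ until $\xi_1\le-\frac14$.
2. Decrease $\xi_2$ until $\xi_2\le\xi_3/2$.
3. Increase $\xi_1$ until $\xi_1\ge\frac14$.
4. Decrease $\xi_3$ until $\xi_3\le\xi_2/2$.

In each phase the required direction is a descent direction and satisfies (4.6). A move of $\xi_1$ is shorter than $\frac18$. A move of $\xi_i$, for $i\in\{2,3\}$, is shorter than $a_i\le\xi_i/8$. The iterates therefore remain in the region considered.

Within one phase, $\omega$ is bounded away from zero. By (4.6) and Lemma 4.1, so are the moves, and hence the phase ends. Each cycle divides $\omega$ by at least 4, so $\omega$ and the lengths of the moves tend to zero. Meanwhile $\xi_1$ crosses $[-\frac14,\frac14]$ in every cycle. Every point of $[-\frac14,\frac14]\times\{0\}^2$ is thus an accumulation point. □

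For each $R>1$, a large even $q$ gives a polynomial example.

The bounds are not essential to the failure. Extend $f$ from $\Omega$ to a nonnegative coercive $C^2$ function on $\mathbb R^n$. Since $f(x_0)\le\frac1{64}$, no trial point with $\Delta\ge\frac18$ passes, and all other trial points lie in $\Omega$. The same run therefore occurs without constraints.

### 4.3. The Need for Finitely Many Directions

Without Condition 4, the local rate can be only polynomial. Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, let $1<R\le2$, and let $0<\|x_0\|^{R-1}\le\frac18$. At each best point $x$, use an orthonormal basis and its negative, with one direction $d$ of slope $a=4\|x\|^R$.

By (4.2), the move can be made along $d$. It lowers $f$ by less than $a^2$. Thus $s=\|x\|^2$ is replaced by at least $s(1-32s^{R-1})$, where $32s^{R-1}\le\frac12$. It follows that $s^{1-R}$ grows by at most 64 at each success, and so $\|x_k\|\ge c(k+1)^{-1/(2R-2)}$.

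## 5. Convergence Theory

In §5.1 we relate stationarity to the step lengths. In §5.2 we describe the structure of the iterates of both algorithms, and in §5.3 we examine APPS near a strong minimizer. The convergence results follow in §5.4. Assumptions 1–2 and Conditions 1–2 are in force throughout, and $R$ is any ratio for which Condition 3 holds. The values $f(x_k)$ decrease to a limit $f_\infty$, which is the value of $f$ at every accumulation point.

### 5.1. Bounds on a Measure of Stationarity

For $x\in\Omega$ and a closed convex cone $V$, define $\sigma(x;V)\ge0$ by
$$\sigma(x;V)^2=\max\big\{-\nabla f(x)^Tw-\tfrac12\|w\|^2:\ w\in V,\ x+w\in\Omega\big\}.$$
We write $\sigma(x)$ when $V=\mathbb R^n$, and $\sigma(x;d)$ when $V$ is the ray generated by $d$. Up to scaling, $\sigma(x)^2$ is the quantity in the proximal Polyak–Łojasiewicz inequality of [11]. The function $\sigma(x)$ is continuous and vanishes exactly at the KKT points.

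If $w\in V$, $x+w\in\Omega$, and $0<\lambda\le1$, then testing the definition with $\lambda w$ gives
$$-\nabla f(x)^Tw-\tfrac\lambda2\|w\|^2\le\sigma(x;V)^2/\lambda.\tag{5.1}$$

The first lemma adapts the standard bound at unsuccessful iterations; compare [14] and [13, Theorem 5.1]. It holds for both algorithms.

LEMMA 5.1. *If $m_k^{(i)}\ge1$, then $\sigma(x_k;d_k^{(i)})\le C\Delta_k^{(i)}$. If $m_k^{(i)}\ge1$ for every open direction, then*
$$\sigma(x_k)\le C\max_{i\text{ open}}\Delta_k^{(i)}.$$

*Proof.* Put $d=d_k^{(i)}$, $\Delta=2\Delta_k^{(i)}$, and $a=-\nabla f(x_k)^Td$. We may assume that $a>0$. A child $x_k+td$ with step length $\Delta$ was collected in an unsuccessful iteration of the current tenure, so it did not pass. Hence
$$-\alpha\Delta^2\le f(x_k+td)-f(x_k)\le-at+\tfrac12M\beta^2\Delta^2,$$
and $at\le C\Delta^2$. If $t<\Delta$, then $t$ is the longest feasible step, and $\sigma(x_k;d)^2\le at\le C\Delta^2$. If $t=\Delta$, then $a\le C\Delta$, and $\sigma(x_k;d)^2\le a^2/(2\|d\|^2)\le C\Delta^2$.

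A direction that is not open has $\sigma(x_k;d)=0$. It remains to check that $\sigma(x)\le C\max_{d\in\mathcal D_k}\sigma(x;d)$. Under Condition 1(a), this holds with $C=1/c_{\min}$. Under Condition 1(b), the maximization separates by coordinates, so $\sigma(x)^2=\sum_i\max\{\sigma(x;e_i)^2,\sigma(x;-e_i)^2\}$. □

The second lemma is a standard reformulation of Definition 2.3.

LEMMA 5.2. *If the KKT point $x_*\in\mathcal L$ has Łojasiewicz exponent $\theta$, then $f(x)-f(x_*)\le C\sigma(x)^{1/\theta}$ for all $x\in\Omega$ near $x_*$.*

*Proof.* Let $x+w$ be the projection of $x-\nabla f(x)$ onto $\Omega$. Then $w$ attains the maximum that defines $\sigma(x)$, and $-\nabla f(x)-w\in N_\Omega(x+w)$. It follows that
$$\|w\|^2\le2\sigma(x)^2,\qquad\operatorname{dist}\big(-\nabla f(x+w),N_\Omega(x+w)\big)\le(M+1)\|w\|.$$
As $x\to x_*$, we have $\sigma(x)\to0$ and $x+w\to x_*$. Thus $f(x+w)-f(x_*)\le C\sigma(x)^{1/\theta}$ for $x$ near $x_*$. Also,
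$$f(x)-f(x+w)\le-\nabla f(x)^Tw+\tfrac M2\|w\|^2\le(M+2)\sigma(x)^2.$$
Add the two bounds and use $1/\theta\le2$. □

### 5.2. The Structure of the Iterates

The parent of $x_{k+1}$ need not be $x_k$, so the best points form a tree. For APPS, this tree eventually reduces to a single path with a bounded number of leaves at each vertex.

LEMMA 5.3. *Suppose that APPS has infinitely many successful iterations. Then there are best points $z_0,z_1,\dots$, with tenures beginning at iterations $k_0<k_1<\cdots$, that have the following properties.*

*(a) Every point accepted after $z_j$, up to and including $z_{j+1}$, is a child of $z_j$. There are at most $p_{\max}$ such points $y$, and each satisfies*
$$\alpha\Delta(y)^2\le f(z_j)-f(z_{j+1}),\qquad\Delta(y)\ge c\,\sigma(z_j)^R.\tag{5.2}$$

*(b) Let $s_j=\Delta(z_{j+1})$, and let $d_j$ be the direction that produced $z_{j+1}$. Then*
$$\sigma(z_j;d_j)\le Cs_j,\tag{5.3}$$
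$$k_{j+1}-k_j\le\eta\big(1+\log_2(\Delta_{\min}/s_j)\big).\tag{5.4}$$

*Proof.* A point $y$ accepted at iteration $k\ge\eta$ was submitted at iteration $k-\eta+1$ or later. Thus $\alpha\Delta(y)^2<f(x_{k-\eta+1})-f(x_{k+1})$, which tends to zero. Choose $\bar k$ so that every point accepted from iteration $\bar k$ on has $\Delta(y)\le2^{-\eta}\Delta_{\min}$.

Call a tenure *long* if it has more than $\eta$ iterations. Every tenure starts with step lengths of at least $\Delta_{\min}$. So the parent of a point accepted from iteration $\bar k$ on has a long tenure.

A best point has at most $p_{\max}$ accepted children. Indeed, all of them are in the queue after Step 1 of the last iteration of its tenure, and the queue holds at most one of its children per direction. Hence there are infinitely many long tenures. Let $z_0,z_1,\dots$ be the points that are accepted from iteration $\bar k$ on and have long tenures.

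Let $y$ be accepted after $z_j$ and no later than $z_{j+1}$. By Condition 2, all points submitted before iteration $k_j$ leave the queue before the last iteration of the tenure of $z_j$. So the parent of $y$ is $z_j$ or a later best point. That parent has a long tenure and precedes $z_{j+1}$, so it is $z_j$. Since $f(y)\ge f(z_{j+1})$, the first inequality in (5.2) follows.

The tenure of $z_j$ starts with all step lengths equal to $\Delta_{\min}$. Write $\Delta(y)=2^{-m}\Delta_{\min}$, where $m\ge\eta$. When $y$ was submitted, at least $\eta$ unsuccessful iterations of this tenure had elapsed, so every open direction had been halved at least once. By Condition 3, each had been halved at least $(m-b)/R$ times. Lemma 5.1 gives
$$\sigma(z_j)\le C\,2^{-(m-b)/R}\Delta_{\min}\le C\Delta(y)^{1/R}.$$
This is the second inequality in (5.2). For $y=z_{j+1}$, Lemma 5.1 also gives (5.3).

Finally, $z_{j+1}$ is trial point number $1+\log_2(\Delta_{\min}/s_j)$ along $d_j$. Each of these trial points takes at most $\eta$ iterations, which proves (5.4). □

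By (5.2), $\sigma(z_j)\to0$, and $\|x_k-z_j\|\to0$ uniformly for $k_j\le k\le k_{j+1}$. So $\{x_k\}$ and $\{z_j\}$ have the same accumulation points, and these are KKT points. If there are only finitely many successes, then $x_k$ is eventually constant, and Lemma 5.1 shows that its final value is a KKT point.

For modified APPS, let *stage $m$* be the set of iterations that begin with $\Delta_{\min}$ equal to $F_m=2^{-m}\Delta_0$. Let $t_m$ be its first iteration, and put $\hat x_m=x_{t_m}$ and $\psi_m=f(\hat x_m)-f_\infty$. Counting successes stage by stage is familiar from the synchronous analysis in [16]. Here we count along a line of ancestors, as in [13, Lemma 5.3].

LEMMA 5.4. *Every stage of modified APPS is finite, and $\sigma(\hat x_m)\le CF_m$ for $m\ge1$. Moreover, for $t_m\le k\le t_{m+1}$,*
$$\|x_k-\hat x_m\|\le C\big(F_m+\psi_m/F_m\big),\qquad t_{m+1}-t_m\le C\big(1+\psi_m/F_m^2\big).\tag{5.5}$$

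*Proof.* All step lengths are of the form $2^{-i}\Delta_0$ with $i$ an integer. So at the start of stage $m$, every open direction has step length at most $F_m$. The queue then contains only children of $\hat x_m$, and these also have step length at most $F_m$. It follows that every best point of the stage descends from $\hat x_m$, and every success in the stage resets the step lengths to $F_m$.

If $m\ge1$, the tenure of $\hat x_m$ began with step lengths of at least $2F_m$. Each open direction has therefore been halved, and Lemma 5.1 gives $\sigma(\hat x_m)\le CF_m$.

No tenure has more than $\eta$ iterations in the stage. Indeed, after $\eta$ consecutive unsuccessful iterations, every open direction has been halved and all children of earlier best points have left the queue, so the stage ends. Consequently, a trial point submitted in the stage from a parent other than $\hat x_m$ has step length at least $2^{1-\eta}F_m$.

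Let $k$ belong to the stage, and let $\hat x_m=y_0,y_1,\dots,y_h=x_k$ be the line of ancestors of $x_k$. Summing the decreases along it gives
$$(h-1)\,\alpha\,4^{1-\eta}F_m^2\le\psi_m.$$
Also $\|x_k-\hat x_m\|\le\beta F_mh$. Each $y_i$ is the best point for at most $\eta$ iterations of the stage, and each trial point waits at most $\eta$ iterations. Hence $k-t_m\le2\eta(h+1)$, and the stage is finite. Its last iteration is unsuccessful, so the distance bound also holds for $k=t_{m+1}$. This proves (5.5). □

### 5.3. APPS Near a Strong Minimizer

In this subsection we assume that Condition 4 holds and that APPS has infinitely many successes. We also assume that a strong minimizer $x_*$ of dimension $r$ is an accumulation point. We use the notation of Definition 2.2 and Lemma 5.3.

LEMMA 5.5. *The iterates converge to $x_*$. For all large $j$, $z_j\in x_*+E$ and $d_j\in E$.*

*Proof.* The sequence $\{z_j\}$ is bounded and $\|z_{j+1}-z_j\|\to0$, so its set of accumulation points is connected. The function $f$ is constant on this set, and $x_*$ is a strict local minimizer. The set is therefore $\{x_*\}$.

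If $\Omega=\mathbb R^n$, then $E=\mathbb R^n$ and we are done. Otherwise the directions are the coordinate directions. Let $i\notin I$. By symmetry, suppose that $\partial_if\ge\gamma>0$ near $x_*$, so that $x_*$ lies on the $i$th lower bound.

For large $j$ we have $d_j\ne e_i$, because $f$ increases along $e_i$. If $d_j=-e_i$ and $z_{j+1}$ is not on the bound, then the full step was feasible, and so $\sigma(z_j;d_j)^2\ge\gamma s_j-s_j^2/2$. Since $s_j\to0$, this contradicts (5.3) for large $j$. Thus coordinate $i$ changes at most once from some index on. It is eventually constant, and so it eventually equals its limit. □

Fix $j_0$ and $\mu\in(0,1]$ so that all $z_j$ with $j\ge j_0$ lie in a ball of $x_*+E$, centered at $x_*$, on which $f$ is $\mu$-strongly convex. If $x$ and $y$ are feasible points of this ball and $y-x\in V$, then strong convexity and (5.1) give
$$f(x)-f(y)\le\sigma(x;V)^2/\mu.\tag{5.6}$$
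For $j_0\le j\le j'$, put $V(j,j')=\operatorname{span}\{d_l:j\le l<j'\}$.

The next lemma shows that any stretch of moves obtains a fixed fraction of the decrease available in the subspace that it spans. The constant does not depend on the number of moves. Induction on dimension is used in a similar way in the study of products of projections [18, 9].

LEMMA 5.6. *For $j_0\le j\le j'$,*
$$\sigma\big(z_j;V(j,j')\big)^2\le C\big(f(z_j)-f(z_{j'})\big).$$

*Proof.* We use induction on the dimension of $V=V(j,j')$. The constant grows at each of at most $r$ steps. Dimension zero is trivial.

Put $\delta=f(z_j)-f(z_{j'})$. Let $l$ be the first index with $V(j,l+1)=V$. Set $W=V(j,l)$ and $U=\operatorname{span}\{d_l\}$, so that $V=W\oplus U$. By induction, $\sigma(z_j;W)^2\le C\delta$.

Let $w=z_l-z_j\in W$. Since $f(z_l)\le f(z_j)$, strong convexity gives $\nabla f(z_j)^Tw+\frac\mu2\|w\|^2\le0$. By (5.1),
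$$\tfrac\mu4\|w\|^2\le-\nabla f(z_j)^Tw-\tfrac\mu4\|w\|^2\le\tfrac2\mu\,\sigma(z_j;W)^2\le C\delta.\tag{5.7}$$

By convexity, $\nabla f(z_l)^Td_l<0$, so $\sigma(z_l;U)=\sigma(z_l;d_l)$. Then (5.3) and (5.2) give $\sigma(z_l;U)^2\le C\delta$.

The feasible displacements in $U$ are the same at $z_j$ as at $z_l$. This is clear if $\Omega=\mathbb R^n$. Otherwise $d_l=\pm e_i\notin W$, so coordinate $i$ has not moved between $z_j$ and $z_l$. For each such displacement $v$, the inequality $M\|w\|\|v\|\le M^2\|w\|^2+\frac14\|v\|^2$ and (5.1) give
$$-\nabla f(z_j)^Tv-\tfrac12\|v\|^2\le-\nabla f(z_l)^Tv-\tfrac14\|v\|^2+M^2\|w\|^2\le2\sigma(z_l;U)^2+M^2\|w\|^2.$$
With (5.7), this shows that $\sigma(z_j;U)^2\le C\delta$.

It remains to show that
$$\sigma(z_j;V)^2\le C\big(\sigma(z_j;W)^2+\sigma(z_j;U)^2\big).$$
For coordinate directions this is an equality with $C=1$. If $\Omega=\mathbb R^n$, then $\sigma(x;V)^2=\frac12\|P_V\nabla f(x)\|^2$, where $P_V$ is the orthogonal projector onto $V$. The map $g\mapsto(\|P_Wg\|^2+\|P_Ug\|^2)^{1/2}$ is a norm on $V$, so the inequality holds with a constant depending on $(W,U)$. By Condition 4, there are only finitely many such pairs. □

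### 5.4. Convergence Results

THEOREM 5.7. *Let problem (1.1) satisfy Assumptions 1–2, and let APPS satisfy Conditions 1, 2, and 4. Suppose that a strong minimizer $x_*$ of dimension $r$ is an accumulation point of $\{x_k\}$. Then*
$$\|x_k-x_*\|\le C\exp\big(-ck^{1/(r+1)}\big)\quad\text{for all }k.$$
*For $r\ge1$, the exponent $1/(r+1)$ cannot be increased, even if $\eta=2$ and Condition 3 holds with a prescribed $R>1$.*

*Proof.* The last statement was proved in §4.1. The bound is trivial if there are finitely many successes, so we work in the setting of §5.3.

Put $\varphi_j=f(z_j)-f(x_*)>0$. For $j\ge j_0$, (5.6) gives $\varphi_j\le\sigma(z_j)^2/\mu$. Let $\varepsilon>0$ be small, put $\Lambda=\log(1/\varepsilon)\ge1$, and let $J>j_0$ be the first index with $\varphi_J\le\varepsilon$. By (5.2) and (5.4),
$$\varphi_j-\varphi_{j+1}\ge c\,\varepsilon^R\quad\text{and}\quad k_{j+1}-k_j\le C\Lambda\qquad\text{for }j_0\le j<J.\tag{5.8}$$

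Let $T_s$ be the largest value of $j'-j$ over all $j_0\le j\le j'\le J$ with $\dim V(j,j')\le s$. Then $T_0=0$. We claim that
$$T_s\le C\Lambda\,(T_{s-1}+1).\tag{5.9}$$
It is enough to consider $j,j'$ for which $V=V(j,j')$ has dimension exactly $s$. Set $l_0=j$. Given $l_i$, let $l_{i+1}$ be the first index not exceeding $j'$ with $V(l_i,l_{i+1})=V$, and stop at $l_h$ when no such index exists. Each piece without its last move spans a proper subspace of $V$, and so does the remainder after $l_h$. Hence $j'-j\le(h+1)(T_{s-1}+1)$.

To bound $h$, put $G_i=f(z_{l_i})-f(z_{j'})$. Since $z_{j'}-z_{l_i}\in V$, inequality (5.6) and Lemma 5.6 give, for $i<h$,
$$G_i\le\sigma(z_{l_i};V)^2/\mu\le C\,(G_i-G_{i+1}).$$
So the $G_i$ decrease geometrically at a fixed rate. We have $G_0\le\varphi_{j_0}$, and $G_{h-1}\ge c\,\varepsilon^R$ by (5.8). Therefore $h\le C\Lambda$, which proves (5.9).

All $d_j$ with $j\ge j_0$ lie in $E$, so $J-j_0\le T_r\le C\Lambda^r$. By (5.8), $k_J\le C\Lambda^{r+1}$.

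Now let $k_j\le k<k_{j+1}$ with $j\ge J$. Since $\nabla f(x_*)$ is orthogonal to $E$, strong convexity gives $\|z_j-x_*\|^2\le2\varepsilon/\mu$. By (5.2), $\|x_k-z_j\|^2\le\beta^2\varepsilon/\alpha$. Thus $\|x_k-x_*\|\le C\sqrt\varepsilon$ whenever $k\ge C\log^{r+1}(1/\varepsilon)$. Solving for $\varepsilon$ gives the result. □

The next proof combines Lemma 5.3 with the usual Łojasiewicz length argument [1, 2].

THEOREM 5.8. *Let problem (1.1) satisfy Assumptions 1–2, and let APPS satisfy Conditions 1–3. Suppose that an accumulation point $x_*$ has Łojasiewicz exponent $\theta$ and that $\nu=R\theta<1$. Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to the KKT point $x_*$. For $k\ge2$,*
$$\|x_k-x_*\|\le\begin{cases}C\exp(-c\sqrt k)&\text{if }\nu=\frac12,\\[3pt] C\big((\log k)/k\big)^{(1-\nu)/(2\nu-1)}&\text{if }\nu>\frac12.\end{cases}$$
*For every $\theta\in[\frac12,1)$ and every $R$ with $R\theta\ge1$, convergence can fail.*

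*Proof.* The last statement is Theorem 4.3. For the rest, we may again assume that there are infinitely many successes. Put $\varphi_j=f(z_j)-f(x_*)>0$.

By Lemma 5.2 and (5.2), there is $\rho>0$ with the following property. If $\|z_j-x_*\|<\rho$, then each point $y$ in Lemma 5.3(a) has $\Delta(y)\ge c\varphi_j^\nu$. For such $j$ and $y$, (5.2) and the concavity of $t^{1-\nu}$ give
$$\|y-z_j\|\le\beta\,\frac{\Delta(y)^2}{\Delta(y)}\le C\,\frac{\varphi_j-\varphi_{j+1}}{\varphi_j^\nu}\le C_1\big(\varphi_j^{1-\nu}-\varphi_{j+1}^{1-\nu}\big)\tag{5.10}$$
for a fixed constant $C_1$.

Choose $j_1$ with $\|z_{j_1}-x_*\|+C_1\varphi_{j_1}^{1-\nu}<\rho$. Summing (5.10) with $y=z_{j+1}$ shows, by induction, that $\|z_j-x_*\|<\rho$ for all $j\ge j_1$. There are at most $p_{\max}$ points $y$ for each $j$, so
$$\sum_{k\ge k_j}\|x_{k+1}-x_k\|\le2p_{\max}C_1\varphi_j^{1-\nu}\quad\text{for }j\ge j_1.\tag{5.11}$$
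This proves finite length and convergence to $x_*$.

For $j\ge j_1$ we also have $\varphi_j-\varphi_{j+1}\ge c\varphi_j^{2\nu}$. So at most $Cs^{1-2\nu}$ of these indices have $\varphi_j\in(s,2s]$. For small $\varepsilon$, let $J$ be the first index with $\varphi_J\le\varepsilon$. Sum over $s=\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to $\varphi_{j_1}$. This gives $J\le C\log(1/\varepsilon)$ if $\nu=\frac12$, and $J\le C\varepsilon^{1-2\nu}$ otherwise.

By (5.4), $k_J\le CJ\log(1/\varepsilon)$. By (5.11), $\|x_k-x_*\|\le C\varepsilon^{1-\nu}$ for $k\ge k_J$. The rates follow on taking $\varepsilon=\exp(-c\sqrt k)$ with $c$ small, or $\varepsilon=C((\log k)/k)^{1/(2\nu-1)}$ with $C$ large. □

The last theorem needs neither Condition 4 nor a restriction on $R$.

THEOREM 5.9. *Let problem (1.1) satisfy Assumptions 1–2, and suppose that every KKT point in $\mathcal L$ has a Łojasiewicz exponent. Let modified APPS satisfy Conditions 1–2. Then $x_k$ converges to a KKT point $x_*$. If $x_*$ has exponent $\theta$, then for $k\ge1$,*
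$$\|x_k-x_*\|\le\begin{cases}C\exp(-ck)&\text{if }\theta=\frac12,\\[3pt] Ck^{-(1-\theta)/(2\theta-1)}&\text{if }\theta>\frac12.\end{cases}$$
*In particular, the convergence is R-linear if $x_*$ is a strong minimizer.*

*Proof.* Let $x_*$ be an accumulation point of $\{\hat x_m\}$. By Lemma 5.4, it is a KKT point. Let $\theta$ be any exponent of $x_*$, and put $\gamma=1/\theta-1\in(0,1]$.

By Lemmas 5.2 and 5.4, there is $\rho>0$ such that $\psi_m\le CF_m^{1+\gamma}$ whenever $m\ge1$ and $\|\hat x_m-x_*\|<\rho$. For such $m$, (5.5) becomes
$$\|x_k-\hat x_m\|\le C_2F_m^\gamma\quad(t_m\le k\le t_{m+1}),\qquad t_{m+1}-t_m\le CF_m^{\gamma-1},\tag{5.12}$$
for a fixed constant $C_2$.

Choose $m_1\ge1$ with $\|\hat x_{m_1}-x_*\|+C_2\sum_{m\ge m_1}F_m^\gamma<\rho$. By induction, (5.12) holds for all $m\ge m_1$. Hence $x_k\to x_*$, and $\|x_k-x_*\|\le CF_m^\gamma$ for $k$ in stage $m$.

For such $k$, summing the second bound in (5.12) gives $k\le C(m+1)$ if $\gamma=1$, and $k\le CF_m^{\gamma-1}$ if $\gamma<1$. Since $\gamma/(1-\gamma)=(1-\theta)/(2\theta-1)$, the rates follow. □

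## 6. Conclusions

For APPS with quadratic sufficient decrease, Theorem 5.7 answers the local convergence question of [13]. With finitely many directions (coordinate directions under bounds), the worst-case error at a strong minimizer of dimension $r\ge1$ is $\exp(-\Theta(k^{1/(r+1)}))$. At equal speeds, Theorem 5.8 gives $O(\exp(-c\sqrt k))$ in every dimension, so the dependence of the exponent on $r$ is due to asynchrony. At more degenerate points, the exponent $\theta$ and the ratio $R$ guarantee convergence exactly when $R\theta<1$. Both effects come from resetting the steps to a fixed $\Delta_{\min}$, and the rule in §3 removes them.

The upper bounds allow any pruning rule and any choice among the acceptable points in Step 3. The lower bounds use complete pruning, which [13] permits.

The analysis has limits. The theorems of [13] also cover simple decrease and general forcing functions, and ours do not. We have not tracked how the constants depend on $n$ and $\eta$. We have not shown that the polynomial rates in Theorems 5.8 and 5.9 are sharp, and we have not tested the modified method numerically. Linear constraints, for which the directions can change during a tenure [8], would need further arguments.
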